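# Minimax Rates for Joint Estimation of Multiple Graphical Models in the Operator Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint estimation of several Gaussian graphical models is meant to borrow strength from the structure they share. We determine how much can be borrowed when error is measured in the operator norm. Suppose that $K$ precision matrices of dimension $p$ are well conditioned, that the union of their graphs has maximal degree $d$ and size $q$, and that every link is spread over at least $m$ categories. With $n$ observations per category, the minimax average squared error is

$$\frac1n\min\Big\{d^2,\ \ p,\ \ d+\frac{d^2\sqrt K}{m},\ \ d+\sqrt{\frac{dq}{K}}\Big\},$$

truncated at one. This holds up to a logarithmic factor for all values of the six parameters. In large networks a common zero pattern alone does not improve the rate at all, whereas links of comparable strength across categories improve it by a factor of order $\sqrt K$, until the rate for a known graph is reached. The first three terms are attained in polynomial time. The fourth comes from a different way of borrowing strength, and a reduction from sparse principal component analysis indicates that it cannot be attained efficiently.

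KEY WORDS: Graphical models, high-dimensional data, joint estimation, minimax rate, operator norm, precision matrix.

## 1 Introduction

A Gaussian graphical model is specified by its precision matrix, whose zeros mark the conditionally independent pairs of variables. When an estimate of this matrix is used for classification, prediction or whitening, what matters is its action on vectors. The natural measure of error is then the operator norm.

For a single model this error is well understood. Rothman et al. (2008) obtained the squared error $(q+1)(\log p)/n$ for a penalized likelihood estimator, where $q$ counts the nonzero off-diagonal elements. For graphs of maximal degree $d$, with $p$ and $n$ large enough, the optimal squared error is $d^2(\log p)/n$; see Sun and Zhang (2013), Ren et al. (2015) and Cai, Liu and Zhou (2016), and Cai and Zhou (2012) for covariance matrices. In the covariance problem a known zero pattern reduces $d^2$ to $d$, up to logarithms (Levina and Vershynin, 2012). Thus ignorance of the graph can cost a polynomial factor in this norm.

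Guo et al. (2011) proposed to estimate the models of several related categories jointly, so that each benefits from the common structure. Their simulations show a clear advantage, but their convergence rate is that of separate estimation. Following Lam and Fan (2009), they also leave the operator norm rate $\eta_n$ as an unknown in their sparsistency theorem, between a worst case $(p+q)(\log p)/n$ and a best case $(1+q/p)(\log p)/n$.

Danaher et al. (2014) subsequently introduced convex joint penalties, and Saegusa and Shojaie (2016) proved operator norm bounds of the type of Rothman et al. (2008). Cai, Li, Liu and Xie (2016) and Ma and Michailidis (2016) obtained bounds that improve on separate estimation. Zhao et al. (2024) gave minimax results when the categories share the *values* of their entries. When only positions are shared, the average squared error of one column is of order $d\{1+(\log p)/K\}/n$ (Lounici et al., 2011; Ren et al., 2019). For that loss, $\log p$ categories are as good as knowing the graph. As far as we know, the minimax rate in the operator norm has not been determined for any model in which only positions are shared.

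We determine this rate, with no condition of irrepresentability, minimal signal strength or sample size. In particular, the result covers the range $d\ll n\ll d^2$, where joint estimation can be consistent although separate estimation is not. There turn out to be two ways of borrowing strength.

- The first pools the evidence for each link over the categories. It gains more than a logarithmic factor only if links are spread over more than $\sqrt K$ categories.
- The second uses the fact that a single graph cannot be aligned with the noise of many categories at once. It requires nothing of the link strengths, and starts to help at about $K=q/d^3$ when $d^2\le p$.

Our lower bound shows that nothing further can be gained.

Several ingredients have precedents. Pooled chi-square statistics for shared supports are studied by Kolar et al. (2011) and Ren et al. (2019), and our analysis of forward selection follows Das and Kempe (2011). The treatment of bilinear forms draws on Friedman et al. (1989), Frieze and Kannan (1999) and Bilu and Linial (2006). The concentration inequality rests on the Gaussian change of variables of Ramer (1974). The lower bound develops the sparse mixtures of Cai and Zhou (2012), and analyzes them by a restricted second moment in the spirit of Banks et al. (2018).

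Section 2 describes the model and two estimators. Section 3 states the rates, and Section 4 evaluates them in three examples. Proofs are in the Appendix.

## 2 Methodology

We observe independent $n\times p$ matrices $X^{(1)},\dots,X^{(K)}$. The rows of $X^{(k)}$ are independent $N(0,\Sigma^{(k)})$ vectors. Let $\Omega^{(k)}=(\Sigma^{(k)})^{-1}=(\omega^{(k)}_{j,l})$ and $\widehat\Sigma^{(k)}=X^{(k)\mathsf T}X^{(k)}/n$. A graph is a symmetric set of ordered pairs of distinct nodes. The union graph $T$ consists of the pairs $(j,l)$, $j\ne l$, with $\omega^{(k)}_{j,l}\neq0$ for some $k$, and $T_j$ is the set of neighbors of $j$ in $T$.

Fix $\tau>1$, and let $1\le d<p$, $2d\le q\le pd$ and $1\le m\le K$. The parameter space $\mathcal F$ is defined by three conditions.

(A) All eigenvalues of every $\Omega^{(k)}$ lie in $[1/\tau,\tau]$.

(B) The graph $T$ has maximal degree at most $d$, and $|T|\le q$.

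(C) For every $(j,l)\in T$, $\ \sum_k(\omega^{(k)}_{j,l})^2\ge m\max_k(\omega^{(k)}_{j,l})^2$.

Condition (C) is vacuous for $m=1$, so links specific to one category are then allowed. In the factorization $\omega^{(k)}_{j,l}=\theta_{j,l}\gamma^{(k)}_{j,l}$ of Guo et al. (2011), it holds with $m\asymp K$ when the $|\gamma^{(k)}_{j,l}|$ are of the same order for all $k$. Signs are never restricted.

Write $\|\cdot\|$ for the Euclidean and operator norms. The loss is

$$\mathcal L(\widehat\Omega,\Omega)=\frac1K\sum_{k=1}^K\|\widehat\Omega^{(k)}-\Omega^{(k)}\|^2,\tag{1}$$

so that $\eta_n$ above is the order of $K\mathcal L$. The minimax risk $\mathcal R$ is the infimum of those $t$ for which some estimator satisfies $P(\mathcal L>t)\le0.01$ throughout $\mathcal F$. Put

$$L=\log(2pK),\qquad \psi=L+\sqrt{KL}.$$

Constants $c,C,C_0,C_1,\dots$ depend only on $\tau$, and $c,C$ may change from line to line. "With high probability" means that the failure probability is at most $e^{-\kappa L}$, where $\kappa$ can be made any fixed number by adjusting the constants.

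We drop the superscript $k$ when discussing one category. Write $\Omega=(I-B)D$, where $D$ is the diagonal part of $\Omega$. The $j$-th column $\beta_j$ of $B$ contains the coefficients in the regression of variable $j$ on the others. For a graph $G$ with neighborhoods $N_j$, let $\widehat B_G$ have as its $j$-th column the least squares coefficients of $X_j$ on $X_{N_j}$, padded with zeros.

### 2.1 The Screening Method

Consider a batch of $n'$ observations from each category, distinct nodes $j,l$, and a set $N$ containing neither. Let $t_k$ be the $t$-statistic of variable $l$ in the regression of variable $j$ on $N\cup\{l\}$ in category $k$. It has $\nu=n'-|N|-1$ degrees of freedom. Define the score

$$\Lambda(j,l\mid N)=\frac1{n'}\Big[\sum_{k=1}^K\Big(t_k^2-\frac{\nu}{\nu-2}\Big)-C_1\psi\Big]_+.\tag{2}$$

**Step 0.** Let $R=\lceil C_2\log(nK)\rceil$. Form disjoint batches of sizes $\lfloor n/(4i^2)\rfloor$, $1\le i\le R$, and two more of size $\lfloor n/4\rfloor$. Set $U_j=\emptyset$ for all $j$.

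**Step 1.** For $i=R,R-1,\dots,1$ and every $j$, use batch $i$ to add to $U_j$ the $d$ nodes $l\notin U_j\cup\{j\}$ with the largest scores $\Lambda(j,l\mid U_j)$. If fewer than $d$ nodes remain, add them all.

**Step 2.** On the next batch compute $w_{l,j}=\Lambda(j,l\mid U_j\setminus\{l\})$ for $l\in U_j$, and set $w_{l,j}=0$ otherwise. Find numbers $x_{l,j}=x_{j,l}\in[0,1]$, $l\ne j$, such that

$$\sum_lx_{l,j}\le d,\qquad\sum_l(1-x_{l,j})w_{l,j}\le C_3\,d\psi/n\qquad\text{for all }j.$$

Let $\widehat G=\{(l,j):x_{l,j}\ge1/2\}$.

**Step 3.** On the last batch compute, in each category, $\widehat B_{\widehat G}$ and the diagonal matrix $\widehat D$ of inverse residual mean squares. Return the symmetric part of $(I-\widehat B_{\widehat G})\widehat D$.

If $n<CdL^3$ or the linear program in Step 2 is infeasible, return identity matrices. The method runs in polynomial time and uses neither $q$ nor $m$.

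### 2.2 The Minimum Distance Method

A graph chosen after seeing the data can be aligned with the noise, and then $\widehat B_G$ is poor in the operator norm. We therefore trust $\widehat B_G$ only in directions that are spread over many nodes, and control the other directions through small blocks of the sample covariance matrix.

A *scale* is a power of four in $[1,4p]$. For a scale $s$, let $\mathcal V_s$ be the set of vectors in $\{0,\pm s^{-1/2}\}^p$ with at most $s$ nonzero elements. Let $G$ have maximal degree at most $2d$. Call a pair $(v,z)$ *light at scale $s$* if $z\in\mathcal V_s$, $v\in\mathcal V_{s'}$ for some $s'\le s$, and

$$\|v_{N_j}\|^2\le 8d/s\qquad\text{whenever }z_j\ne0.\tag{3}$$

Put $s_*=d+\sqrt{dq/K}$. For a matrix $A$, let $|A|_G$ be the maximum of $|v^{\mathsf T}Az|$ over the pairs that are light at a scale $s\ge s_*$, or zero if there are none.

The minimum distance estimator is any element of $\mathcal F$ whose covariance and regression matrices satisfy

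$$\|(\widehat\Sigma^{(k)}-\Sigma^{(k)})_{S,S}\|\le C_4\sqrt{|S|L/n}\qquad\text{for all }k\text{ and all }|S|\le n/L,\tag{4}$$

$$\frac1K\sum_{k=1}^K\min\big\{1,\,|\widehat B^{(k)}_G-B^{(k)}|_G^2\big\}\le C_5\frac{s_*L}{n}.\tag{5}$$

Here (5) is required for every graph $G$ that contains the union graph of the candidate, has maximal degree at most $2d$, and has $|G|\le2q$. If there is no such element, return identity matrices.

The first lemma shows that these two kinds of information determine the operator norm. The second shows that the constraints can be met.

**Lemma 1.** *Let $\Omega,\Omega'$ satisfy (A), with off-diagonal supports in a graph $G$ of maximal degree at most $2d$. Put $\delta(h)=\max_{|S|\le h}\|(\Sigma'-\Sigma)_{S,S}\|$. Then*

$$\|\Omega'-\Omega\|\le C\big\{\delta(C_0s_*L^2)+L\,\delta(2d+1)+L\,|B'-B|_G\big\}.$$

**Lemma 2.** *If $n\ge CdL$, the true parameter satisfies (4) and (5) with high probability.*

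## 3 Minimax Properties

All statements below are nonasymptotic.

**Theorem 1** *(Upper bounds). For every parameter in $\mathcal F$, the following hold with high probability.*

*(i) Every element of $\mathcal F$ satisfying (4) has loss at most $C\min(d^2,p)L/n$, and such an element exists.*

*(ii) The screening estimator satisfies $\max_k\|\widehat\Omega^{(k)}-\Omega^{(k)}\|^2\le C(dL^3+d^2\psi/m)/n$.*

*(iii) The minimum distance estimator has loss at most $C(d+\sqrt{dq/K})L^3/n$.*

Our main result is that the best of these bounds is always optimal up to logarithms.

**Theorem 2** *(Minimax rate). Let*

$$r=\frac1n\min\Big\{d^2,\ \ p,\ \ d+\frac{d^2\sqrt K}{m},\ \ d+\sqrt{\frac{dq}{K}}\Big\}.\tag{6}$$

*For all admissible $n,p,K,d,q,m$,*

$$c\min(1,r)\ \le\ \mathcal R\ \le\ C\min(1,rL^3).$$

*The lower bound remains valid if the $K$ graphs are required to be identical.*

For large networks we can also identify the logarithms.

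**Theorem 3** *(Large networks). Suppose $q\ge Kd^3p^{\epsilon}$ for a fixed $\epsilon>0$, and let*

$$r^*=\frac{d^2}{n}\min\Big\{\log p,\ \frac{\log p+\sqrt{K\log p}}{m}\Big\}.$$

*Then, with $c$ depending also on $\epsilon$,*

$$c\min\Big\{r^*,\frac1{\log p}\Big\}\ \le\ \mathcal R\ \le\ C\min\Big\{\frac{d^2\log p}{n},\ r^*+\frac{d\log^3p}{n}\Big\}.$$

Theorem 3 has two extreme cases.

*Only positions are shared.* If $m\le1+\sqrt{K/\log p}$ and $n\ge d^2\log^2p$, then $\mathcal R\asymp d^2(\log p)/n$. No joint estimator improves on the rate of separate estimation, even by a logarithm.

*Strengths are comparable.* If $m\asymp K$ and $d(\log^3p)/n\le r^*\le1/\log p$, then

$$\mathcal R\asymp\frac{d^2}{n}\Big(\frac{\log p}{K}+\sqrt{\frac{\log p}{K}}\Big),$$

and the screening method attains this rate. For $K\le\log p$ it is the rate for one model with all $nK$ observations. Beyond that point the gain is proportional to $\sqrt K$.

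Up to the factor $L^3$, the first three terms in (6) are attained in polynomial time. For the first, apply the screening method to each category alone, keeping the value of $L$. For the second, invert the sample covariance matrices. For the third, apply the screening method jointly.

To examine the fourth term, consider the sparse principal component testing problem. Given $n$ observations, one must decide between $N(0,I)$ and $N(0,I+\theta uu^{\mathsf T})$. The two hypotheses are equally likely, and $u$ is uniform among the vectors with exactly $s$ nonzero elements, all equal to $\pm s^{-1/2}$.

**Theorem 4** *(Computation). Let $m=1$, $0<\theta\le\min(1,\tau-1)$ and $s\le c\min(d/L,\sqrt{q/K})$. Suppose an estimator satisfies $P(\mathcal L>\theta^2/200)\le0.01$ throughout $\mathcal F$. Then one call to it, with polynomial additional computation, solves the testing problem with error probability at most $0.1$.*

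It is conjectured that no polynomial time test succeeds when $\theta^2$ is polynomially smaller than $\min(s^2,p)/n$. Over a wide range of parameters this follows from the planted clique conjecture (Berthet and Rigollet, 2013; Brennan and Bresler, 2019). Where the conjecture holds, efficient estimators for $m=1$ have risk at least $\min\{1,\min(d^2,p,q/K)/n\}$, up to subpolynomial factors. We do not claim that this is the exact rate for efficient estimators, or that the factor $L^3$ in Theorem 2 is necessary.

## 4 Examples

We suppress logarithmic factors and report $nr$, which is the sample size per category needed for consistency.

**Example 1: A Common Zero Pattern.** Let $m=1$, $q=pd$ and $d\le\sqrt p$. There are three phases.

| Number of categories | Sample size needed |
|---|---|
| $K\le p/d^2$ | $d^2$ |
| $p/d^2\le K\le p$ | $d\sqrt{p/K}$ |
| $K\ge p$ | $d$ |

The error $d/n$ per category, which corresponds to the best case of Guo et al. (2011), is therefore reached only with about $p$ categories. At $K=p/d$, a sample of size $d^{3/2}$ suffices, but Theorem 4 indicates that efficient estimators still need $d^2$.

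**Example 2: Common Links of Comparable Strength.** Let $m\asymp K$, $q=pd$ and $d\le\sqrt p$. The sample size needed is $d+d^2/\sqrt K$, and it is achieved in polynomial time. Now $d^2$ categories are as good as knowing the graph, however large $p$ is.

**Example 3: Networks with Hubs.** Suppose that every link touches one of $h$ nodes of degree at most $d$, so that $q\le2hd$. A sample of size $d(1+\sqrt{h/K})$ suffices, whatever the link strengths. For $h\ll d^2$ this improves on $d^2$ even when $K=1$.

## Appendix

Let $\mathcal E$ be the event that the true parameter satisfies (4). For a fixed set $S$, with probability at least $1-2e^{-x}$,

$$\|(\widehat\Sigma-\Sigma)_{S,S}\|\le C\max(u,u^2),\qquad u=\sqrt{(|S|+x)/n}$$

(Vershynin, 2018, Theorem 4.6.1). Taking $x=C|S|L$ and a union bound shows that $\mathcal E$ holds with high probability. If $n\ge CdL$, then on $\mathcal E$ the squared singular values of every $X_S$ with $|S|\le2d$ lie in $[n/(2\tau),2\tau n]$.

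We use three elementary facts.

**(F1)** If every row of $A$ has at most $h$ nonzero elements, then $\|A\|^2\le h\max_j\|Ae_j\|^2$. This is the Cauchy–Schwarz inequality applied to each row.

**(F2)** Let $s_0$ be a scale, $\|x\|\le1$ and $\|x\|_\infty\le s_0^{-1/2}$. Then $x$ is a linear combination of vectors in $\bigcup_{s\ge s_0}\mathcal V_s$ whose coefficients have absolute sum at most $C\sqrt L$.

To see this, let $x^*_1\ge x^*_2\ge\cdots$ be the ordered absolute values. The coordinates of rank at most $s_0$ form a vector in the convex hull of $\mathcal V_{s_0}$. For $s>s_0$, those with ranks in $(s/4,s]$ form $c_s=\sqrt s\,x^*_{s/4}$ times a vector in the convex hull of $\mathcal V_s$. Finally, $\sum_sc_s^2\le16/3$, and there are at most $CL$ scales. The case $s_0=1$ covers all unit vectors.

**(F3)** Let $G$ have maximal degree at most $2d$, and let $v\in\mathcal V_{s'}$, $z\in\mathcal V_s$ with $s'\le s$. Then $z=z_1+z_2$, where $(v,z_1)$ is light at scale $s$ and either $z_2=0$ or $2z_2\in\mathcal V_{s/4}$. Indeed, $\sum_j\|v_{N_j}\|^2\le2d$, so fewer than $s/4$ nodes violate the inequality in (3).

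**Proof of Lemma 1.** Let $\Delta=\Omega'-\Omega$. If $C_0s_*L^2\ge p$, use $\|\Delta\|\le\tau^2\delta(p)$. Otherwise let $s_0$ be the largest scale with $2s_0\le C_0s_*L^2$. For large $C_0$ we have $s_0\ge C_0s_*L^2/8\ge s_*$.

We first bound $|\Delta|_G$. With $S=N_j\cup\{j\}$, the $j$-th column of $\Omega$ is supported on $S$ and equals $(\Sigma_{S,S})^{-1}e_j$ there. The same holds for $\Omega'$, so

$$\max_j\|\Delta e_j\|\le\tau^2\delta(2d+1).\tag{7}$$

Now $\Delta=(I-B')(D'-D)+(B-B')D$, and $\|I-B'\|\le\tau^2$. For $z\in\mathcal V_s$, the vector $Dz/\tau$ is a convex combination of sign changes of $z$, and sign changes preserve lightness. Hence

$$|\Delta|_G\le\tau^4\delta(2d+1)+\tau|B'-B|_G.\tag{8}$$

Next, let $\phi(s)$ be the maximum of $|v^{\mathsf T}\Delta z|$ over $v\in\mathcal V_{s'}$ and $z\in\mathcal V_{s''}$ with $\max(s',s'')\ge s$. Since $\Delta$ is symmetric, we may assume $s'\le s''$. By (F3),

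$$\phi(s)\le|\Delta|_G+\phi(s/4)/2\qquad\text{for }s\ge s_*.$$

Iterating and using $\phi\le\|\Delta\|$ gives $\phi(s_0)\le2|\Delta|_G+\sqrt{s_*/s_0}\,\|\Delta\|$. By (F2), whenever $\|x\|,\|z\|\le1$ and $\|z\|_\infty\le s_0^{-1/2}$,

$$|x^{\mathsf T}\Delta z|\le CL\phi(s_0)\le CL|\Delta|_G+CC_0^{-1/2}\|\Delta\|.\tag{9}$$

We now show that every unit vector $u$ can be written as $u=\Sigma a+z$, where

$$|\operatorname{supp}a|\le s_0,\qquad\|a\|\le2\tau^2,\qquad\|z\|\le\tau,\qquad\|z\|_\infty\le\tau s_0^{-1/2}.$$

Start with $a=0$ and $z=u$, so that $z^{\mathsf T}\Omega z\le\tau$. While some $|z_l|>\tau s_0^{-1/2}$, add $z_l/\Sigma_{l,l}$ to $a_l$ and update $z=u-\Sigma a$. Each step decreases $z^{\mathsf T}\Omega z$ by $z_l^2/\Sigma_{l,l}>\tau/s_0$, so there are at most $s_0$ steps. The bounds on $\|z\|$ and $\|a\|$ follow from $z^{\mathsf T}\Omega z\le\tau$ and (A).

Decompose the same vector as $u=\Sigma'a'+z'$. Since $\Sigma'\Delta\Sigma=\Sigma-\Sigma'$,

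$$u^{\mathsf T}\Delta u=a'^{\mathsf T}(\Sigma-\Sigma')a+z'^{\mathsf T}\Delta\Sigma a+u^{\mathsf T}\Delta z.$$

The first term is at most $C\delta(2s_0)$ in absolute value, and (9) applies to the other two. Maximizing over $u$,

$$\|\Delta\|\le C\delta(2s_0)+CL|\Delta|_G+CC_0^{-1/2}\|\Delta\|,$$

where $C$ does not depend on $C_0$. Choose $C_0$ large and use (8). □

The next lemma is the main probabilistic tool. Let $\varepsilon_j=X_j-X\beta_j=X\Omega e_j/\omega_{j,j}$, and write $A^+=(A^{\mathsf T}A)^{-1}A^{\mathsf T}$. Let $W_G$ be the matrix whose $j$-th column is $X_{N_j}^+\varepsilon_j$, padded with zeros. If $G\supseteq T$, then $W_G=\widehat B_G-B$.

**Lemma 3.** *Let $n\ge CdL$, and let $G$ be any fixed graph of maximal degree at most $2d$. Let $z\in\mathcal V_s$ and $v\in\mathbb R^p$ satisfy (3), and put $y=d/(sn)$. There is a function $F$ of $X$, equal to $v^{\mathsf T}W_Gz$ on $\mathcal E$, such that*

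$$E\,e^{\lambda F}\le e^{C\lambda^2y}\qquad\text{for }|\lambda|\le c/y.\tag{10}$$

**Proof.** For matrices $A,A'$ of the same size and full column rank,

$$A'^+-A^+=-A'^+(A'-A)A^++(A'^{\mathsf T}A')^{-1}(A'-A)^{\mathsf T}(I-AA^+).$$

Put $b_j=|z_j|\,\|v_{N_j}\|$ and consider the map

$$H_j(X_{N_j})=\frac{z_j}{\omega_{j,j}}(X_{N_j}^+)^{\mathsf T}v_{N_j}\in\mathbb R^n$$

on the set where all squared singular values of $X_{N_j}$ are at least $n/(2\tau)$. There it is bounded by $Cb_j/\sqrt n$ and is $Cb_j/n$-Lipschitz in the Frobenius norm. By Kirszbraun's theorem, followed by projection onto a ball, it extends to all $X_{N_j}$ with the same two bounds.

Let $H(X)$ be the $n\times p$ matrix with columns $H_j$, and set $F=\langle H(X),X\Omega\rangle$. Then $F=v^{\mathsf T}W_Gz$ on $\mathcal E$. By (3), $\sum_jb_j^2\le8d/s$ and $\max_jb_j^2\le8d/s^2$. In particular $\|H\|_F^2\le Cy$.

The Jacobian $J$ of $H$ is an $np\times np$ matrix, defined almost everywhere, with three properties.

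- The map $H_j$ does not depend on $X_j$, so $\operatorname{trace}J=0$.
- The Jacobian of $H_j$ has rank at most $n$, so $\|J\|_F^2\le n\sum_j(Cb_j/n)^2\le Cy$.
- Each column of $X$ enters at most $2d$ of the maps $H_j$, so the Lipschitz constant of $H$, and hence $\|J\|$, is at most $\sqrt{2d}\,\max_jCb_j/n\le Cy$.

For $|\lambda|\le c/y$, the map $\lambda H$ is $1/2$-Lipschitz, so $X\mapsto X-\lambda H(X)$ is a bi-Lipschitz bijection. Changing variables in the integral of the Gaussian density gives

$$1=E\Big[\exp\Big\{\lambda F-\frac{\lambda^2}{2}\langle H,H\Omega\rangle\Big\}\det(I-\lambda J)\Big].$$

Since $\operatorname{trace}J=0$ and $|\operatorname{trace}J^i|\le\|J\|^{i-2}\|J\|_F^2$ for $i\ge2$, the series for the logarithm gives $\log\det(I-\lambda J)\ge-\lambda^2\|J\|_F^2$. This proves (10). □

**Proof of Lemma 2.** Only (5) remains to be shown. Fix $G\supseteq T$. By (10) and Chernoff's bound,

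$$P\{\min(1,F^2)>u\}\le2e^{-cusn/d}\qquad\text{for all }u>0.$$

There are at most $e^{CsL}$ light pairs at scale $s$. Let $Z_k$ be the maximum of $\min(1,F^2)$ in category $k$ over all light pairs at scales $s\ge s_*$. Summing over pairs and scales,

$$P\Big\{Z_k>\frac{Cd}{n}\Big(L+\frac{x}{s_*}\Big)\Big\}\le e^{-x},\qquad x\ge0.$$

The $Z_k$ are independent. A sum of $K$ independent standard exponential variables exceeds $2K+2x$ with probability at most $e^{-x}$. Hence, with probability at least $1-e^{-x}$,

$$\frac1K\sum_kZ_k\le\frac{Cd}{n}\Big(L+\frac{x}{Ks_*}\Big).$$

There are at most $p^{2q}$ graphs with $|G|\le2q$, so the choice $x=CqL$ covers them all. Since $d+dq/(Ks_*)\le s_*$, we obtain (5) on $\mathcal E$. □

Two more lemmas are needed for the screening method.

**Lemma 4.** *If $n\ge CdL$ and $G$ is a fixed graph of maximal degree at most $2d$, then $\|W_G\|^2\le CdL^3/n$ with high probability.*

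**Proof.** Fix $z\in\mathcal V_s$ and put $w=W_Gz$. Every $v\in\{\pm s^{-1/2}\}^p$ satisfies (3). Averaging (10) over these vectors gives

$$E\Big[1_{\mathcal E}\prod_i\cosh(\lambda w_i/\sqrt s)\Big]\le e^{C\lambda^2y}.$$

We have $\log\cosh u\ge tu-t^2$ for $|t|\le1$. For $v\in\mathcal V_{s'}$ with $s'\ge s$, take $t=\sqrt s\,v_i$ in the $i$-th factor. The product is then at least $\exp(\lambda v^{\mathsf T}w-s)$, simultaneously for all such $v$.

Choose $\lambda=s\sqrt{Ln/d}$. This is allowed because $\lambda y=\sqrt{dL/n}\le c$, and it gives $\lambda^2y=sL$. By Markov's inequality and a union bound over $s$ and $z$, with high probability

$$|v^{\mathsf T}W_Gz|\le C\sqrt{dL/n}$$

for all these pairs. Applying (10) directly, with the same $\lambda$, gives this bound for all light pairs at all scales.

Let $\phi$ be the maximum of $|v^{\mathsf T}W_Gz|$ over $v,z\in\bigcup_s\mathcal V_s$. By (F3), $\phi\le C\sqrt{dL/n}+\phi/2$. By (F2), $\|W_G\|\le CL\phi$. □

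**Lemma 5.** *Fix $j,l,N$, and let $P(j,l\mid N)=\sum_k\varrho_k^2$, where $\varrho_k$ is the partial correlation of variables $j$ and $l$ given $N$ in category $k$. If $n'\ge C(|N|+L)$, then with high probability*

$$cP(j,l\mid N)-C\psi/n'\ \le\ \Lambda(j,l\mid N)\ \le\ CP(j,l\mid N).\tag{11}$$

**Proof.** By normal regression theory, $t_k=(g_k+\mu_k)/\sqrt{V_k}$ with $\mu_k^2=Y_k\varrho_k^2/(1-\varrho_k^2)$. Here $g_k\sim N(0,1)$, $\nu V_k\sim\chi^2_\nu$ and $Y_k\sim\chi^2_{\nu+1}$ are independent. By (A), $1-\varrho_k^2\ge\tau^{-2}$. With high probability all $V_k$ and $Y_k/\nu$ lie in $[1/2,2]$, and then $\sum_k\mu_k^2\asymp n'P(j,l\mid N)$.

Conditionally on such $V_k$ and $Y_k$, Bernstein's inequality and the Gaussian tail bound give

$$\Big|\sum_k\frac{g_k^2-1}{V_k}\Big|\le C\psi,\qquad\Big|\sum_k\frac{2g_k\mu_k}{V_k}\Big|\le\frac14\sum_k\mu_k^2+CL.$$

Clipping $V_k$ to $[1/2,2]$ changes $E(1/V_k)=\nu/(\nu-2)$ by at most $Ce^{-c\nu}\le1/K$. Hoeffding's inequality therefore gives $|\sum_k\{1/V_k-\nu/(\nu-2)\}|\le C\psi$. Thus $\sum_k\{t_k^2-\nu/(\nu-2)\}$ lies between $\frac14\sum_k\mu_k^2-C_1\psi$ and $\frac94\sum_k\mu_k^2+C_1\psi$ for a suitable $C_1$, which proves (11). □

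**Proof of Theorem 1.** The loss between two elements of $\mathcal F$ is at most $\tau^2$. In each part we may therefore assume that $n$ is large enough for the claimed bound to be below a small constant.

*Part (i).* On $\mathcal E$, the truth satisfies (4), and any other solution has $\delta(h)\le2C_4\sqrt{hL/n}$ for $h\le n/L$. The bound $Cd^2L/n$ follows from (7) and (F1). The bound $CpL/n$ follows from $\|\Delta\|\le\tau^2\delta(p)$.

*Part (iii).* By Lemma 2 the constraints are feasible. Let $\Omega'$ be the estimate, and let $G$ be the union of its graph with $T$. Both $\Omega'$ and the truth satisfy (5) for this $G$. Since $|B'-B|_G\le\|B'-B\|\le2\tau^2$, the triangle inequality gives

$$\frac1K\sum_k|B'^{(k)}-B^{(k)}|_G^2\le Cs_*L/n.$$

Now apply Lemma 1 in each category, square, and average.

*Part (ii).* Since $n\ge CdL^3$ and $R\le C\{L+\log(n/d)\}$, every batch has at least $C(dR+L)$ observations. At most $2p^3$ scores are computed, each on a batch independent of its conditioning set. Hence (11) holds for all of them with high probability.

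Fix $j$, and define the excess variance

$$e(N)=\sum_k\big\{\operatorname{Var}_k(x_j\mid x_N)-1/\omega^{(k)}_{j,j}\big\}.$$

All conditional covariance matrices have eigenvalues in $[1/\tau,\tau]$. For $U$ disjoint from $N\cup\{j\}$, the Schur complement formula therefore gives

$$e(N)-e(N\cup U)\asymp\sum_{l\in U}P(j,l\mid N).\tag{12}$$

For $U=T_j\setminus N$ the left side equals $e(N)$. The set $U$ chosen in a round of Step 1 has a total score at least that of $T_j\setminus N$. By (11) and (12), it satisfies $e(N\cup U)\le(1-c)e(N)+Cd\psi/n'$. At the end of Step 1, for $C_2$ large,

$$e(U_j)\le(1-c)^R\tau K+\frac{Cd\psi}{n}\sum_{i\ge1}(1-c)^{i-1}i^2\le\frac{Cd\psi}{n}.$$

Let $\gamma_j^{(k)}$ be the population coefficients in the regression of variable $j$ on $U_j$, padded with zeros. By (A),

$$\sum_k\|\gamma_j^{(k)}-\beta_j^{(k)}\|^2\le\tau e(U_j)\le Cd\psi/n,\tag{13}$$

and $\sum_k(\gamma^{(k)}_{l,j})^2\asymp P(j,l\mid U_j\setminus\{l\})$ for $l\in U_j$. The upper bound in (11) and (13) give $\sum_{l\notin T_j}w_{l,j}\le C_3d\psi/n$. Thus the indicator of $T$ is feasible in Step 2.

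For any feasible solution, $\widehat G$ has maximal degree at most $2d$, and its neighborhoods $\widehat N_j$ satisfy $\sum_{l\notin\widehat N_j}w_{l,j}\le2C_3d\psi/n$. Let $\bar\beta_j^{(k)}$ be the part of $\beta_j^{(k)}$ outside $\widehat N_j$. The lower bound in (11) and (13) give

$$\sum_k\|\bar\beta_j^{(k)}\|^2\le\frac{Cd\psi}{n}+C\sum_{l\in T_j\setminus\widehat N_j}\Big(w_{l,j}+\frac\psi n\Big)\le\frac{Cd\psi}{n}.$$

By (A) and (C), it follows that $\|\bar\beta_j^{(k)}\|^2\le Cd\psi/(mn)$ for every $j$ and $k$.

The last batch is independent of $\widehat G$. On this batch, the $j$-th column of $\widehat B_{\widehat G}-B-W_{\widehat G}$ is $X_{\widehat N_j}^+X\bar\beta_j-\bar\beta_j$. Its norm is at most $(2\tau+1)\|\bar\beta_j\|$ on the event $\mathcal E$ for the batch. This matrix is supported on $\widehat G\cup T$, so (F1) and Lemma 4 give

$$\|\widehat B_{\widehat G}-B\|^2\le C(dL^3+d^2\psi/m)/n.$$

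The $j$-th residual sum of squares is $\operatorname{Var}(x_j\mid x_{\widehat N_j})$ times a chi-square variable. That variance lies in $[1/\tau,\tau]$ and exceeds $1/\omega_{j,j}$ by at most $\tau\|\bar\beta_j\|^2$. Hence, with high probability, $\|\widehat D\|\le2\tau$ and $\|\widehat D-D\|\le C(\sqrt{L/n}+\max_j\|\bar\beta_j\|)$. The claim follows from

$$(I-\widehat B_{\widehat G})\widehat D-\Omega=(B-\widehat B_{\widehat G})\widehat D+(I-B)(\widehat D-D).\qquad\square$$

All our lower bounds come from the following lemma.

**Lemma 6.** *(a) Let $\ell\ge1$, let $h\le d$ be a positive integer, and put*

$$g=\Big\lceil\frac{m}{1+\sqrt{K/\ell}}\Big\rceil,\qquad K'=\lfloor K/g\rfloor,\qquad M=\lceil32e^{5\ell}\rceil\,\lceil h/g\rceil.$$

*Suppose that $2K'hdM\le q$ and $3K'hM+dM\le p$. Suppose also that either $h=d$, or $\ell=1$ and $g$ divides $h$. Then*

$$\mathcal R\ge c\min\{\ell hd/(gn),\ 1/\ell\}.$$

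*(b) In all cases, $\mathcal R\ge c\min(1,d/n)$.*

**Proof.** For (a), let $c_0$ be a small constant, and define

$$\rho=\min\{\ell hd/(gn),\ c_0/\ell\},\qquad a^2=\frac{\rho}{hd},\qquad b^2=\frac{a^2m}{K},\qquad\alpha=na^2.$$

We will use the following consequences of these definitions:

$$g\le K,\qquad\alpha g\le\ell,\qquad\alpha m\le\ell+\sqrt{K\ell},\qquad m^2\le4Kg^2.\tag{14}$$

*The graph.* Form $K'$ disjoint groups of $g$ categories. A *bin* is a set of $M$ nodes, and all bins are disjoint. Give each group $h$ row bins of its own, and assign it one block of $d$ column bins. Each block serves at most $\lfloor d/h\rfloor$ groups. This requires at most $1+2K'h/d$ blocks, and at most $3K'hM+dM$ nodes in all.

Join every row bin to every column bin of its group by an independent uniform perfect matching. The resulting graph has maximal degree at most $d$ and $K'hdM$ edges, so it satisfies (B).

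*The matrices.* Let all diagonal elements equal one. Let $\Gamma^{(k)}$ be the block of $\Omega^{(k)}$ indexed by row nodes and column nodes. It vanishes off the graph, and on an edge $(i,j)$ we set

$$\Gamma^{(k)}_{i,j}=\begin{cases}a\,\xi^{(k)}_j&\text{if row node }i\text{ belongs to a group containing }k,\\ b\,\zeta^{(k)}_{i,j}&\text{otherwise.}\end{cases}$$

The $\xi$'s and $\zeta$'s are independent random signs. There are $\Xi=K'gdM\ge KdM/2$ signs $\xi$. Since $0<b\le a$ and $Kb^2=ma^2$, condition (C) holds and the $K$ graphs are identical.

*The prior.* Write $\|A\|_4^4=\|AA^{\mathsf T}\|_F^2$. Let $A$ be the $hM\times dM$ adjacency matrix of one group. The diagonal elements of $AA^{\mathsf T}$ equal $d$. Its other elements are zero within a bin and Binomial$(d,1/M)$ across bins. Hence

$$E\|aA\|_4^4\le a^4(2hMd^2+h^2d^2)=\rho^2(1+2M/h).$$

The signs $\xi$ do not affect this norm. Given the graph, the part of $\Gamma^{(k)}$ with elements $\pm b$ has expected $\|\cdot\|_4^4$ at most $2d\cdot K'hdM\cdot b^4$, because only closed walks using each of their edges an even number of times contribute. The sum of these two bounds is at most

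$$Q=\rho^2\Big\{1+\frac{2M}{h}\Big(1+\frac{m^2}{Kg}\Big)\Big\}.$$

By (14) and $h\le gM$, we have $nQ\le11\ell\rho\,dM$.

Let the prior $\pi$ be the above distribution, conditioned on the event that none of these $K'+K$ fourth powers exceeds twice its bound. By Markov's inequality and independence, this event has probability at least $4^{-K}$. Under $\pi$, $\|\Gamma^{(k)}\|_4^4\le16Q$ for all $k$.

If $h=d$, then $\|\Gamma^{(k)}\|^2\le d^2a^2=\rho$. In the other case $M/h=\lceil32e^5\rceil/g$, so $Q\le C\rho^2$ by (14), and $\|\Gamma^{(k)}\|^2\le C\rho$. Thus for small $c_0$, condition (A) holds and $\|\Gamma^{(k)}\|\le1/4$.

*Separation.* Let $\Omega,\Omega'$ be independent draws from $\pi$, and let $\mathcal H$ be the number of signs $\xi$ on which they disagree. For $k$ in a group, apply $\Omega^{(k)}$ to the normalized indicator of the $hM$ row nodes of that group. At each of the group's column nodes $j$ the result is $a\sqrt{h/M}\,\xi_j^{(k)}$, whatever the matchings. Hence $\mathcal L(\Omega,\Omega')\ge4a^2h\mathcal H/(KM)$. If one estimate has loss at most $\rho/8$ for both parameters, then $\mathcal L(\Omega,\Omega')\le\rho/2$, and so $\mathcal H\le\Xi/4$.

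*The second moment.* Let $f_\Omega$ be the likelihood ratio against the model in which all matrices equal $I$, and let $E_0$ denote expectation in that model. For any estimator, the Cauchy–Schwarz inequality bounds the average success probability by

$$E_0\int f_\Omega\,1\{\mathcal L(\widehat\Omega,\Omega)\le\rho/8\}\,d\pi\ \le\ \Big[\iint E_0(f_\Omega f_{\Omega'})\,1\{\mathcal H\le\Xi/4\}\,d\pi\,d\pi\Big]^{1/2}.\tag{15}$$

A Gaussian integral gives

$$E_0(f_\Omega f_{\Omega'})=\prod_k\Big\{\frac{\det\Omega^{(k)}\det\Omega'^{(k)}}{\det(\Omega^{(k)}+\Omega'^{(k)}-I)}\Big\}^{n/2}.$$

Here $\det\Omega^{(k)}=\det(I-\Gamma^{(k)}\Gamma^{(k)\mathsf T})$, and similarly for the other two determinants. Since $-x-x^2\le\log(1-x)\le-x$ on $[0,1/2]$,

$$\log E_0(f_\Omega f_{\Omega'})\le n\sum_k\langle\Gamma^{(k)},\Gamma'^{(k)}\rangle+\frac n2\sum_k\|\Gamma^{(k)}+\Gamma'^{(k)}\|_4^4.\tag{16}$$

The last term is at most $128nKQ$. Having used this bound, we remove the conditioning from both copies of $\pi$, at the cost of a factor $16^K$.

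Let $O$ be the number of edges common to the two graphs. On each such edge, bound the contribution of the categories in its group by $g\alpha$, and average over the signs $\zeta,\zeta'$. Each common edge then contributes a factor of at most

$$e^{g\alpha}\cosh^K(\alpha m/K)\le\exp\{\ell+\min(\alpha m,\ \alpha^2m^2/K)\}\le e^{5\ell},$$

by (14). The count $O$ is the total number of fixed points of $K'hd$ independent uniform permutations of $M$ elements. For one permutation and $t\ge1$, the generating function of this number is $\sum_{i\le M}(t-1)^i/i!\le e^t$. Moreover, $\mathcal H$ is independent of $O$, and $P(\mathcal H\le\Xi/4)\le e^{-\Xi/8}$ by Hoeffding's inequality. The double integral in (15) is therefore at most

$$\exp\big\{K\log16+128nKQ+K'hd\,e^{5\ell}-\Xi/8\big\}.$$

By the choice of $M$, and for small $c_0$, each of the three positive terms is at most $\Xi/32$. The success probability is thus at most $e^{-\Xi/64}<0.99$. Hence $\mathcal R\ge\rho/8$, which proves (a).

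For (b), use a fixed star with $d$ leaves and elements $a\xi_j^{(k)}$, where $a^2d=\rho=c_0\min(1,d/n)$. This is the same construction with $h=M=1$, one group of $K$ categories, and no conditioning. Now $\Xi=Kd$, and (16) is at most $nK(\rho+8\rho^2)\le2c_0Kd$. For small $c_0$, (15) is at most $e^{-Kd/20}<0.99$. □

**Proof of Theorem 2.** The upper bound follows from Theorem 1, since $\psi\le2L\sqrt K$ and the identity matrices have loss at most $\tau^2$.

For the lower bound take $\ell=1$, so that $g\le1+m/\sqrt K$. For a small constant $c$, let

$$x=\Big\lfloor c\min\Big\{\frac dg,\ \frac pd,\ \sqrt{\frac{q}{dK}}\Big\}\Big\rfloor.$$

Then $r\le Cd(1+x)/n$. If $x=0$, Lemma 6(b) suffices. Otherwise apply Lemma 6(a) with $h=gx$. Here $M=\lceil32e^5\rceil x$ and $K'h\le Kx$. The two size conditions hold because $Kdx^2\le c^2q$, $q\le pd$ and $dx\le cp$. We obtain $\mathcal R\ge c\min(1,dx/n)$. □

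**Proof of Theorem 3.** The assumption and $q\le pd$ give $Kd^2p^\epsilon\le p$. Hence $L\asymp\log p$, and the upper bound follows from Theorem 1(i) and (ii).

If $p$ is bounded by a constant depending on $\epsilon$, the lower bound follows from Lemma 6(b). Otherwise apply Lemma 6(a) with $\ell=(\epsilon/10)\log p$ and $h=d$. Then $M\le33dp^{\epsilon/2}$, so both size conditions hold. It remains to note that

$$\frac{\ell}{g}\ge\frac12\min\Big\{\ell,\ \frac{\ell+\sqrt{K\ell}}{m}\Big\}.\qquad\square$$

**Proof of Theorem 4.** Place the given sample in a uniformly chosen category $k_0$, and fill the other categories with independent simulated instances of the testing problem. The $K$ instances are identically distributed, so the resulting parameters and data are independent of $k_0$.

Each precision matrix is either $I$ or $I-\theta(1+\theta)^{-1}uu^{\mathsf T}$. Thus (A) holds and $|T|\le Ks^2\le q$. By Chernoff's bound, with probability at least $0.99$ every node lies in the support of at most $2Ks/p+\log(100p)$ of the vectors $u$. The maximal degree is then at most $2Ks^2/p+s\log(100p)\le d$, so the parameter belongs to $\mathcal F$.

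Consequently, with probability at least $0.98$, the loss is at most $\theta^2/200$. In that case at most a fraction $0.08$ of the categories have operator norm error $\theta/4$ or more. Reject the null hypothesis when $\|\widehat\Omega^{(k_0)}-I\|>\theta/4$. Under the alternative $\|\Omega^{(k_0)}-I\|\ge\theta/2$, so the test errs only if $k_0$ is one of these categories. Its error probability is at most $0.02+0.08=0.1$. □
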